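# Partition polytopes with few summation vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vectors of part-sums that arise when $n$ distinct real numbers are partitioned into $p$ labeled parts of prescribed sizes. Their convex hull is a single-shape partition polytope, and we ask how few such vectors there can be. For all prescribed sizes we obtain an explicit lower bound, which is at least $1-p^2/n$ times the number of vectors of an arithmetic progression. When $p\ge3$ and every part has at least $(10p)^4$ elements, we determine the minimum exactly. It is the number of forests of a complete multigraph, and only arithmetic progressions attain it.

**Key words.** partitions – polytopes – sumsets – hyperplane arrangements – forests

## 1. Introduction

In many partitioning problems each element carries a number, and a partition is judged only by the sums of these numbers over its parts. Partitions with the same sums are then interchangeable, so the effective size of the problem is the number of different vectors of sums. Gao, Hwang, Li and Rothblum [5] described the convex hull of these vectors when the part-sizes are prescribed. For distinct numbers, they showed that its face structure does not depend on the numbers, and that partitions into consecutive blocks always have different vectors. They also showed by example that other partitions need not [5, Corollary 2, Lemma 11(e), Example 5]. Here we ask how far such coincidences can go.

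Let $\theta^1<\dots<\theta^n$ be real numbers, and let $n_1,\dots,n_p$ be positive integers with sum $n$. A partition $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ with $|\pi_j|=n_j$ has a *summation vector* $\theta_\pi$, whose $j$-th coordinate is $\sum_{i\in\pi_j}\theta^i$. Let $S(\theta)$ be the set of these vectors. We want to minimize $|S(\theta)|$ over $\theta$. The natural benchmark is

$$Z=\sum_F\ \prod_{\{j,k\}\in F}n_jn_k, \tag{1}$$

where $F$ ranges over the forests with vertex set $\{1,\dots,p\}$. This is the number of integer points in the partition polytope of $1,2,\dots,n$.

Our first result (Theorem 1) holds for all part-sizes. It gives a family of partitions, counted by an explicit formula, whose summation vectors are distinct for every $\theta$. The family has at least $(1-p^2/n)Z$ members. Thus arithmetic progressions are asymptotically optimal whenever $n/p^2\to\infty$.

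Our second result (Theorem 2) is exact. If $p\ge3$ and all $n_j\ge(10p)^4$, then $|S(\theta)|\ge Z$, with equality only for arithmetic progressions. We also bound the excess for all other $\theta$ from below, and this bound is best possible up to a factor of order $p$.

The closest earlier results concern $p=2$, where $S(\theta)$ is essentially the set of sums of $n_1$ distinct terms of $\theta$. Nathanson [8] proved, for integers, that there are at least $n_1n_2+1$ such sums, and that equality forces an arithmetic progression if $n_1,n_2\ge2$ and $n\ge5$. Applying his bound to one part at a time gives $|S(\theta)|\ge\prod_{j<p}\big(n_j(n_{j+1}+\dots+n_p)+1\big)$, and we know of no better earlier bound for $p\ge3$. For large equal parts it falls short of the truth by the factor $p^{p-2}/(p-1)!$, which is exponential in $p$. In a related one-dimensional problem, Pohoata [9] and Carpenter, Defant and Kravitz [3] showed that the dot product of two lists of $n$ distinct reals takes $\Omega(n^3)$ values as one list is permuted.

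Section 2 collects preliminaries and Sect. 3 states the results. Two applications are given in Sect. 4, and the proofs occupy Sect. 5.

## 2. Preliminaries: summation vectors and forests

We write $[p]=\{1,\dots,p\}$ and assume $p\ge2$. The *shape* $(n_1,\dots,n_p)$ is fixed, and all partitions have this shape unless we say otherwise. We put $m=\min_j n_j$ and assume that $n_1=m$. For $I\subseteq[p]$ and $x\in\mathbb R^p$, let $n_I=\sum_{j\in I}n_j$ and $x(I)=\sum_{j\in I}x_j$. The unit vectors are $e^1,\dots,e^p$. By the *interior* of a polytope we always mean its relative interior.

Throughout, $\theta$ is strictly increasing and $\rho=(1,2,\dots,n)$. The *partition polytope* is $P(\theta)=\operatorname{conv}S(\theta)$. Translating or rescaling $\theta$ does not change $|S(\theta)|$. A partition is *consecutive* if its parts are intervals of integers.

**Proposition 1** ([5, Theorem 1 and Corollary 2]). *The polytope $P(\theta)$ has dimension $p-1$, and its vertices are the summation vectors of the consecutive partitions. It is defined by the inequalities $x(I)\ge\theta^1+\dots+\theta^{n_I}$ for $I\subseteq[p]$, with equality for $I=[p]$.*

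In particular, a point of $P(\theta)$ is interior if and only if the inequalities are strict for all nonempty proper $I$.

**Proposition 2.** *$P(\rho)$ contains exactly $Z$ integer points.*

*Proof.* A consecutive partition has $(\rho_\pi)_j=\binom{n_j+1}{2}+\sum_k n_jn_k$, where $k$ ranges over the parts preceding part $j$. So $P(\rho)$ is an integer translate of the zonotope generated by the vectors $n_jn_k(e^j-e^k)$, $j<k$. By Stanley's formula [10], its number of integer points is the sum, over linearly independent sets of generators, of the greatest common divisor of their maximal minors. This sum is (1). □

By Cayley's formula, the number of trees on $[q]$ with degrees $d_1,\dots,d_q$ is $\binom{q-2}{d_1-1,\dots,d_q-1}$. Grouping forests by their components therefore gives

$$Z=n_1\cdots n_p\sum_{\mathcal I}\ \prod_{I\in\mathcal I}n_I^{\,|I|-2}, \tag{2}$$

where $\mathcal I$ ranges over the unordered partitions of $[p]$ into nonempty sets. We also use a falling-factorial version of (2), and the term of (2) with $\mathcal I=\{[p]\}$:

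$$L=n_1\cdots n_p\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\frac{(n_I-1)!}{(n_I-|I|+1)!},\qquad V=n_1\cdots n_p\,n^{p-2}. \tag{3}$$

**Proposition 3.** *$L\ge\big(1-\frac{p^2}{2n}\big)V$, $\ V\ge\big(1-\frac{2p}{n}\big)Z$, and $L\ge\big(1-\frac{p^2}{n}\big)Z$.*

*Proof.* The term $\mathcal I=\{[p]\}$ gives $L\ge V\prod_{s=1}^{p-2}(1-s/n)$. Cayley's formula with an extra vertex of weight 1 gives $\sum_{\mathcal I}\prod_I n_I^{|I|-1}=(n+1)^{p-1}$. Since $\prod_{I\in\mathcal I}n_I\ge n-p+1$, we get $Z\le n_1\cdots n_p(n+1)^{p-1}/(n-p+1)$. Hence
$$V\ge\Big(1-\frac1n\Big)^{p-1}\Big(1-\frac{p-1}{n}\Big)Z.$$
All three assertions now follow from $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$. □

## 3. Statement of main results

**Theorem 1 (Arbitrary Shapes).** *There is a family of $L$ partitions, depending only on the shape, whose summation vectors are pairwise distinct for every strictly increasing $\theta$. Consequently,*
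$$\Big(1-\frac{p^2}{n}\Big)Z\ \le\ L\ \le\ \min_\theta|S(\theta)|\ \le\ |S(\rho)|\ \le\ Z.$$

The first assertion strengthens [5, Lemma 11(e)], which provides $p!$ such partitions. For $p=2$ we have $L=Z=n_1n_2+1$, which is Nathanson's bound. The bound $L$ is also exact when all parts are singletons, since then $L=p!$. For $p=3$, on the other hand, $Z-L=n_1n_2n_3$. The next theorem settles the question for large parts.

**Theorem 2 (Large Parts).** *Suppose that $p\ge3$ and $m\ge(10p)^4$.*

*(a) If $\theta$ is an arithmetic progression, then $|S(\theta)|=Z$.*

*(b) For every other strictly increasing $\theta$,*
$$|S(\theta)|\ge\Big(1+\frac1{25mn}\Big)Z.$$

For instance, with three parts of the same large size $m$, the minimum is $3m^4+3m^2+1$.

The main assertion is (b). Part (a) says that every integer point of $P(\rho)$ is a summation vector. For the point with equal coordinates this is the equal sum partition problem. Hoory and Kotlar [6] solve it for fixed $p$ and linearly growing parts under a strengthened slack condition, and they exhibit unsolvable families with parts of size two.

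*Example 1.* For the shape $(1,1,1)$, every $\theta$ has $|S(\theta)|=6$, while $Z=7$. So both parts of Theorem 2 need some hypothesis on the sizes. □

The next example shows that the excess in (b) has the right order for fixed $p$.

*Example 2.* Under the hypotheses of Theorem 2, let $\theta=(0,2,3,\dots,n)$ and $\Lambda=P(\rho)\cap\mathbb Z^p$. Then $S(\theta)\subseteq\bigcup_j(\Lambda-e^j)$. For $j<p$, the set $(\Lambda-e^j)\setminus(\Lambda-e^p)$ has one point for each line of direction $e^j-e^p$ that meets $\Lambda$. These lines give distinct integer points of the polytope for the shape in which parts $j$ and $p$ are merged. By Propositions 2 and 3, their number is at most $2V(n_j+n_p)/(n_jn_pn)\le4Z/(mn)$. Hence $|S(\theta)|\le\big(1+4p/(mn)\big)Z$. □

We have not optimized the threshold $(10p)^4$. We do not know whether arithmetic progressions minimize $|S(\theta)|$ for every shape.

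## 4. Applications to multi-dimensional points and system assembly

Barnes, Hoffman and Rothblum [1] consider partitions of points of $\mathbb R^d$. A summation vector is then a list of $p$ points.

**Corollary 1 (Multi-Dimensional Points).** *Any $n$ distinct points of $\mathbb R^d$ have at least $L$ summation vectors. If $p\ge3$ and $m\ge(10p)^4$, they have at least $Z$, with equality if and only if they are equally spaced on a line.*

*Proof.* Choose a linear functional that vanishes on no nonzero vector of the form $x-y$ or $x-2y+z$, with $x,y,z$ among the given points. The images of the points are distinct, and they form an arithmetic progression only if the points do. Applying the functional cannot increase the number of summation vectors, and it preserves that number for collinear points. Now use Theorems 1 and 2. □

In the assembly model of [5, Sect. 4], $n$ components are distributed among $p$ series modules of sizes $n_1,\dots,n_p$. The reliability of a module is the product of the reliabilities of its components. Suppose that these are distinct and positive. Taking logarithms, we see that the assemblies produce at least $L$ different vectors of module reliabilities. If $p\ge3$ and $m\ge(10p)^4$, the number is smallest precisely when the component reliabilities form a geometric progression.

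## 5. Proofs

We subdivide $P(\theta)$ into cells indexed by objects that do not depend on $\theta$. Counting the vertices of the subdivision gives Theorem 1. For Theorem 2 we find further summation vectors inside the other cells. The subdivision is coherent in the sense of Billera and Sturmfels [2]. The idea of bounding a sumset by subdividing a convex hull appears, for example, in Matolcsi and Ruzsa [7].

A *token* is a pair $(j,a)$ with $j\in[p]$ and $1\le a\le n_j$, and $j$ is its *color*. Fix real *offsets* $\varepsilon(j,a)$ that increase with $a$ and are linearly independent over $\mathbb Q$. A vector $c\in\mathbb R^p$ gives the token $(j,a)$ the *height* $c_j+\varepsilon(j,a)$. The resulting weak order of the tokens is called a *pattern*. A *tie* of a pattern is a maximal set of two or more tokens of equal height; its tokens have distinct colors. A pattern without ties is a *region*. A pattern with exactly one tie, consisting of two tokens, is a *wall*.

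A *listing* of a pattern $\varphi$ places the tokens in positions $1,\dots,n$ by increasing height, with each tie in an arbitrary order. It defines a partition whose $j$-th part is the set of positions of color $j$. A tie $T$ occupies the same consecutive positions in every listing. For an ordering $\sigma$ of its colors, let $w_\sigma(\theta)\in\mathbb R^p$ be the contribution of $T$ to the summation vector. Let $\Pi_T(\theta)$ be the convex hull of these contributions; it is a partition polytope of shape $(1,\dots,1)$. The convex hull of the summation vectors of all listings of $\varphi$ is the *cell*
$$C_\varphi(\theta)=u_\varphi(\theta)+\sum_T\Pi_T(\theta),$$
where $u_\varphi(\theta)$ is the contribution of the untied tokens.

**Lemma 1.** *For every pattern $\varphi$, the bipartite graph joining each tie to its colors is a forest. In particular, $\sum_T(|T|-1)\le p-1$. Each $x\in C_\varphi(\theta)$ has a unique representation $x=u_\varphi(\theta)+\sum_Ty_T$ with $y_T\in\Pi_T(\theta)$, and $x$ is interior if and only if every $y_T$ is. For $\theta=\rho$, the point $x$ is integral if and only if every $y_T$ is.*

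*Proof.* A cycle through $r$ ties gives $r$ equations between heights. Adding them cancels $c$ and leaves a relation with coefficients $\pm1$ among $2r$ different offsets, which is impossible.

The numbers $(y_T)_j$ are weights on the edges of the forest, and their sum at each vertex is determined by $x$ and $\theta$. Removing leaves one at a time recovers them by additions and subtractions. So the cell is affinely isomorphic to the product of the $\Pi_T(\theta)$, and the remaining assertions follow. □

**Lemma 2.** *Each point of $P(\theta)$ is interior to $C_\varphi(\theta)$ for exactly one pattern $\varphi$.*

*Proof.* Let $Q$ be the convex hull of all permutations of $\theta$, with coordinates indexed by the tokens. Let $A$ be the linear map that adds the coordinates of each color, so that $A(Q)=P(\theta)$. Suppose that $c$ has pattern $\varphi$. By the rearrangement inequality, the vector of heights $A^Tc+\varepsilon$ is maximized on the face $Q_\varphi$ of $Q$ whose vertices correspond to the listings of $\varphi$. Different patterns give different faces, and $A$ maps the interior of $Q_\varphi$ onto the interior of $C_\varphi(\theta)$.

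Given $x\in P(\theta)$, maximize $\varepsilon^Ty$ over the $y\in Q$ with $Ay=x$, and let $M$ be the set of optimal solutions. By strict complementarity in linear programming, some $y\in M$ is interior to the face maximizing $A^Tc+\varepsilon$ for a suitable multiplier $c$. This proves existence. Conversely, if the interior of $Q_\varphi$ meets $A^{-1}(x)$, then $M=Q_\varphi\cap A^{-1}(x)$, and $Q_\varphi$ is the smallest face containing $M$. This proves uniqueness. □

The next count parallels the treatment of generic translates of the braid arrangement by Delcroix-Oger, Laplante-Anfossi, Pilaud and Stoeckl [4].

**Lemma 3.** *There are exactly $L$ regions.*

*Proof.* We are counting the regions of the arrangement of hyperplanes $c_j+\varepsilon(j,a)=c_k+\varepsilon(k,a')$, $j\ne k$. By Zaslavsky's theorem [11], their number is $\sum_X|\mu(\mathbb R^p,X)|$. Here $X$ ranges over the flats (nonempty intersections of hyperplanes), and $\mu$ is the Möbius function of the poset of flats.

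A *tie system* is a family of disjoint sets, each consisting of two or more tokens of distinct colors, whose incidence graph with the colors is a forest. The ties at a generic point of a flat form a tie system, which determines the flat. Conversely, the equations of a tie system are solvable, and a generic solution has no further coincidence of heights. Indeed, different components can be translated independently. Within a component with color set $I$ we already have $\sum(|T|-1)=|I|-1$, so a further coincidence would contradict Lemma 1 for the colors in $I$.

Thus flats correspond to tie systems. The flats containing a given one form a product of partition lattices, so $|\mu|=\prod_T(|T|-1)!$. This weight is multiplicative over components. It remains to find the total weight of the connected systems on a set $I$ of $q\ge2$ colors.

Root such a system at a color $r\in I$. Each set $T$ has a *parent token*, whose color is nearest to the root. Call its other tokens *anchors*. Every color other than $r$ has exactly one anchor. Interpret the weight $(|T|-1)!$ as a choice of an order on the anchors in $T$. Let the first anchor point to the parent token, and let each later anchor point to its predecessor. We obtain:

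* an anchor for every color $j\neq r$;
* a tree on $I$ rooted at $r$;
* for each color $k$, an injection of its children in that tree into the tokens of color $k$.

This correspondence is a bijection. Given any such data, the pointers form disjoint paths ending at non-anchors, and these paths are the ordered sets $T$.

Write $(x)_s=x(x-1)\cdots(x-s+1)$. By Cayley's formula and Vandermonde's identity, the total weight is
$$\prod_{j\in I\setminus\{r\}}n_j\ \sum_{d}\binom{q-2}{(d_k-1)_{k\in I}}(n_r)_{d_r}\prod_{k\in I\setminus\{r\}}(n_k)_{d_k-1}=(n_I-1)_{q-2}\prod_{j\in I}n_j .$$
A single color contributes 1. Summing over the possible sets of components gives (3). □

*Proof of Theorem 1.* Each region has one listing, and its cell is the summation vector of that listing. By Lemmas 2 and 3, these $L$ vectors are distinct for every $\theta$. The other inequalities follow from Propositions 2 and 3. □

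We call $\gamma_i=\theta^{i+1}-\theta^i$ the *gap* at the *index* $i$, for $1\le i<n$. A wall is *at $i$* if its tie occupies positions $i$ and $i+1$. Suppose that its tied colors are $j$ and $k$, and that $x$ is the summation vector of the listing with $j$ before $k$. Then its cell is the segment
$$[\,x,\ x+\gamma_i(e^j-e^k)\,]. \tag{4}$$

Put $\delta_i=\min\{i,n-i,m\}$. In a set $G$ of $\beta\ge1$ indices, the $r$-th smallest value of $\delta_i$ is at least $\min\{r/2,m\}\ge\frac r{2\beta}\min\{\beta,m\}$. Hence
$$\sum_{i\in G}\delta_i\ \ge\ \tfrac14\,\beta\min\{\beta,m\}. \tag{5}$$

**Lemma 4.** *Let $p\ge3$ and $n\ge p^3$. There is a set $\Omega$ of at least $V/(3mn)$ linear orders of the tokens of colors $2,\dots,p$ with the following property. For each $\omega\in\Omega$ and each index $i$, there are $\delta_i$ walls at $i$ that induce $\omega$, whose ties are pairwise disjoint and each contain a token of color 1.*

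*Proof.* Let $\Omega$ be the set of regions for the colors $2,\dots,p$. By Lemma 3,
$$|\Omega|\ge n_2\cdots n_p\,(n-m-1)_{p-3}\ge\frac V{mn}\Big(1-\frac1p-\frac1{p^2}\Big)^{p-3}\ge\frac V{mn}\Big(1-\frac1{p-1}\Big)^{p-3}\ge\frac V{3mn}.$$
Choose a generic $(c_2,\dots,c_p)$ inducing $\omega$, and let $c_1$ run through $\mathbb R$. The token $(1,a)$ passes the $s$-th token of $\omega$ exactly once, and no two passages are simultaneous. This passage is a wall at $a+s-1$. There are $\delta_i$ pairs with $1\le a\le m$, $1\le s\le n-m$ and $a+s-1=i$. □

**From now on we assume the hypotheses of Theorem 2.** Rescale $\theta$ so that its smallest gap is 1, and call a gap *long* if it exceeds 1. A *window* is a set of $m$ consecutive indices. Put $b=\lfloor m/(10p)\rfloor$, so that
$$10pb\le m,\qquad b\ge\frac m{11p},\qquad b\ge1000p^3. \tag{6}$$

A token $(j,a)$ is *low* if $a\le2b$, *high* if $a>n_j-2b$, and *middle* otherwise. We now choose the rationally independent offsets so that $\varepsilon(j,a)$ differs by less than $1/(100p)$ from
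$$\begin{cases}a&\text{for low and high tokens},\\ a+(-1)^a\,j/(20p)&\text{for middle tokens}.\end{cases} \tag{7}$$
In particular, $|\varepsilon(j,a)-a|<1/16$.

Fix a pattern $\varphi$. An index $i$ is *free* if $\gamma_i=1$ and the tokens in positions $i$ and $i+1$ are untied. It *leaves* a set $R\subseteq[p]$ if the color in position $i$ is in $R$ and the color in position $i+1$ is not. Write $j\preceq k$ if every $R$ with $j\in R$ and $k\notin R$ is left by at least $2p^3$ free indices. This relation is reflexive. It is also transitive, because a set containing $j$ but not $l$ either contains $j$ but not $k$, or contains $k$ but not $l$.

**Lemma 5.** *Let $x$ be the summation vector of a listing of $\varphi$. If $v$ is a sum of at most $p^2/2$ vectors $e^j-e^k$ with $j\preceq k$, then $x+v\in S(\theta)$.*

*Proof.* Treat the terms one at a time. For the term $e^j-e^k$, start with $R=\{j\}$. As long as $k\notin R$, choose a free index $i$ that leaves $R$ and differs by at least 2 from every index chosen so far. Then add the color in position $i+1$ to $R$. Fewer than $p^3/2$ indices are chosen over all terms, and each excludes at most three indices, so the choice is always possible.

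The indices chosen for this term contain a directed path of colors from $j$ to $k$. Interchanging the two tokens at each index of the path adds $e^j-e^k$ to the summation vector. All the interchanges involve disjoint pairs of positions, so they can be made together. □

A tie with first position $i$ is *clear upward* if at most $b$ long gaps lie between the positions $i,i+1,\dots,i+5pb-1$. Positions that do not exist are ignored. *Clear downward* is defined in the same way from the last position of the tie.

**Lemma 6.** *Let $(j,a)$ and $(k,a')$ be two tokens of a tie that is clear upward.*

*(a) If neither token is high, then $j\preceq k$ or $k\preceq j$.*

*(b) If both tokens are low, then $j\preceq k$ and $k\preceq j$.*

*The same holds for a tie that is clear downward, with "low" and "high" interchanged.*

*Proof.* Let $h$ be the height of the tie. Consider the $t$ with $1\le t<5b$ for which the tokens $(j,a+t)$ and $(k,a'+t)$ exist. The $t$-th *stretch* consists of all tokens whose heights lie weakly between the heights of these two. Those heights are within $1/8$ of $h+t$, so the stretches occupy disjoint intervals of positions. Each color has at most $5b$ tokens with heights in $[h,\,h+5b-7/8]$. Hence all stretches lie among the $5pb$ positions beginning with the tie.

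At most $b$ stretches contain a long gap, and fewer than $p$ meet a tie. Call the others *clean*. A clean stretch begins with one of the colors $j,k$ and ends with the other. If it begins with $j$, then for each $R$ with $j\in R$ and $k\notin R$ it contains a free index that leaves $R$. So $2p^3$ clean stretches beginning with $j$ imply $j\preceq k$.

In case (a), the stretches with $1\le t\le2b$ exist. At least $(b-p)/2\ge2p^3$ of them are clean and begin with the same color.

In case (b), take $2b\le t<5b$. Then $(j,a+t)$ and $(k,a'+t)$ are middle tokens. By (7), the difference of their heights differs by less than $4/(100p)$ from
$$(-1)^t\,\frac{(-1)^aj-(-1)^{a'}k}{20p}.$$
This number has absolute value at least $5/(100p)$, since $j\ne k$. So the first color of the stretch alternates with $t$. Each of the two colors therefore begins at least $\lfloor3b/2\rfloor-b-p\ge2p^3$ clean stretches.

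For a tie that is clear downward, replace $t$ by $-t$. □

**Lemma 7.** *If a window has exactly $\beta\le b$ long gaps, then at least $\beta^2V/(24mn)$ walls have a summation vector in the interior of their cell.*

*Proof.* Let $\gamma_i$ be a long gap of the window. The window extends at least $(m-1)/2$ indices beyond $i$ in one direction. We treat the upward direction, the other being symmetric. Then $n-i\ge m/2$, and by (6) the tie of every wall at $i$ is clear upward.

Fix $\omega\in\Omega$, and consider the $\delta_i$ walls of Lemma 4. At least half of their ties contain no high token. Indeed, if $i\le m/2$, then no high token can occupy position $i$ or $i+1$. If $i>m/2$, there are $\delta_i\ge m/2$ disjoint ties and only $2pb\le m/5$ high tokens.

For each such wall, Lemma 6(a) lets us name the tied colors so that $j\preceq k$. By Lemma 5, the interior point $x+e^j-e^k$ of the segment (4) is a summation vector. Summing over $\omega$ and $i$ and using (5), we obtain at least $|\Omega|\beta^2/8$ different walls. □

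The next lemma compares $\theta$ with $\rho$ one cell at a time.

**Lemma 8.** *Suppose that every window has at most $b$ long gaps. Then for every pattern $\varphi$, the number of points of $S(\theta)$ interior to $C_\varphi(\theta)$ is at least the number of integer points interior to $C_\varphi(\rho)$.*

*Proof.* Every tie is clear in both directions. Fix a tie $T$ with color set $J$, and restrict $\preceq$ to $J$. By Lemma 6, the colors of its low tokens are mutually equivalent, and so are the colors of its high tokens. Two colors are comparable unless one token is low and the other is high. Hence at most one pair of equivalence classes is incomparable.

Call $I\subseteq J$ a *down-set* if $k\in I$, $j\in J$ and $j\preceq k$ imply $j\in I$. To each interior integer point $y$ of $\Pi_T(\rho)$ we assign an ordering $\sigma=\sigma(y)$ of $J$, and put
$$v=y-w_\sigma(\rho),\qquad f_T(y)=w_\sigma(\theta)+v .$$
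We shall do this so that

(i) $v(I)\ge0$ for every down-set $I$, and

(ii) $f_T$ is injective.

By Proposition 1, $v(I)\ge0$ holds automatically when $I$ is an initial segment of $\sigma$.

*Case 1. All classes are comparable.* Use one fixed $\sigma$ that lists the classes in increasing order. Every down-set is an initial segment, and $f_T$ is a translation.

*Case 2. Two classes $U$ and $D$ are incomparable.* Every other class lies below both or above both. Let $H$ be the union of the classes below, and put $X=H\cup U$ and $Y=H\cup D$. Let $\sigma_0$ list the classes in increasing order, with $U$ immediately before $D$. Move $U$ past $D$ by $r=|U||D|$ adjacent interchanges, obtaining orderings $\sigma_0,\dots,\sigma_r$. Every down-set other than $X$ and $Y$ is an initial segment of all of them. Also $w_{\sigma_s}(\rho)(X)=w_{\sigma_0}(\rho)(X)+s$.

Take $\sigma(y)=\sigma_s$, where
$$s=\min\{\,r,\ y(X)-w_{\sigma_0}(\rho)(X)\,\}\ge0 .$$
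Then $v(X)\ge0$. If $s=r$, then $Y$ is an initial segment. If $s<r$, then $v(X)=0$, and so $v(Y)=v(H)+v(H\cup U\cup D)\ge0$. This proves (i).

All gaps are at least 1, so $w_{\sigma_s}(\theta)(X)-w_{\sigma_s}(\rho)(X)$ is nondecreasing in $s$. Moreover, $s$ is a nondecreasing function of $y(X)$. Hence $f_T(y)(X)$ is a strictly increasing function of $y(X)$. Thus $f_T(y)$ determines $s$, and then $y$. This proves (ii).

In both cases $f_T(y)$ is interior to $\Pi_T(\theta)$. To see this, let $T$ occupy the positions $i+1,\dots,i+|J|$, and let $I$ be a nonempty proper subset of $J$. Since $y$ is interior and $\theta^l-l$ is nondecreasing in $l$,
$$f_T(y)(I)=y(I)+\big(w_\sigma(\theta)-w_\sigma(\rho)\big)(I)>\sum_{l=i+1}^{i+|I|}l+\sum_{l=i+1}^{i+|I|}(\theta^l-l)=\sum_{l=i+1}^{i+|I|}\theta^l .$$
For $I=J$ we have equality, so Proposition 1 applies.

Next, $v$ is an integer vector with sum zero. By (i) and Hall's theorem, its negative units can be matched with its positive units so that a negative unit at $k$ is matched with a positive unit at some $j\preceq k$. As $|v_j|\le|T|-1$ for all $j$, this writes $v$ as a sum of at most $\binom{|T|}2$ vectors $e^j-e^k$ with $j\preceq k$.

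Finally, write each interior integer point of $C_\varphi(\rho)$ as $u_\varphi(\rho)+\sum_Ty_T$, and map it to $u_\varphi(\theta)+\sum_Tf_T(y_T)$. By Lemma 1 and (ii), this is an injection into the interior of $C_\varphi(\theta)$. Each image is the summation vector of a listing plus at most $\sum_T\binom{|T|}2\le p^2/2$ vectors $e^j-e^k$ with $j\preceq k$. By Lemma 5 it belongs to $S(\theta)$. □

*Proof of Theorem 2.* By Proposition 3, $V\ge\frac{24}{25}Z$. Sliding a window by one index changes its number of long gaps by at most one. So one of the following three cases occurs.

*Case 1. Every window has at most $b$ long gaps.* Sum Lemma 8 over all patterns. Lemma 2, applied to both $\theta$ and $\rho$, and Proposition 2 give $|S(\theta)|\ge Z$. Arithmetic progressions fall under this case and satisfy $|S(\theta)|=|S(\rho)|\le Z$. This proves (a).

If $\theta$ is not an arithmetic progression, some window has a long gap. By (4), the cell $C_\varphi(\rho)$ of a wall has no interior integer point. So the summation vectors of Lemma 7 are additional to those just counted, and
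$$|S(\theta)|\ge Z+\frac V{24mn}\ge\Big(1+\frac1{25mn}\Big)Z .$$

*Case 2. Some window has exactly $b$ long gaps.* Count the regions and the walls of Lemma 7. By (6), $b^2\ge m^2/(121p^2)\ge75p^2m$. Hence Proposition 3 gives
$$|S(\theta)|\ge L+\frac{b^2Z}{25mn}\ge\Big(1-\frac{p^2}n+\frac{3p^2}n\Big)Z,$$
which implies (b).

*Case 3. Every window has more than $b$ long gaps.* There are at least $n/m-1\ge2n/(3m)$ disjoint windows, and hence at least $2n/(33p)$ long gaps. Delete from $\theta$ a block of $p$ consecutive terms, two of which differ by 1. Consider the remaining sequence $\bar\theta$ with the shape $(n_1-1,\dots,n_p-1)$, and mark its parameters with bars. At most $p+1$ gaps are destroyed, so $\bar\theta$ has at least $n/(17p)\ge m/17$ long gaps.

Apply Lemma 4 and (5) to these data, with any admissible offsets. The number of walls that are at a long gap and have color 1 in their tie is at least
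$$\frac{\bar V}{3mn}\cdot\frac14\cdot\frac n{17p}\cdot\frac m{17}\ \ge\ \frac{\bar V}{4000p}.$$
For some color $k$, at least $\bar V/(4000p^2)$ of these walls tie the colors 1 and $k$.

Distribute the deleted terms, one to each part, giving the two that differ by 1 to parts 1 and $k$. The two ways of assigning this pair contribute vectors $g$ and $g+e^1-e^k$. Therefore
$$S(\theta)-g\ \supseteq\ S(\bar\theta)\cup\big(S(\bar\theta)+e^1-e^k\big).$$
The right-hand side contains the $\bar L$ points given by the regions. By (4), it also contains an interior point of the cell of each selected wall. By Lemma 2,
$$|S(\theta)|\ge\bar L+\frac{\bar V}{4000p^2}.$$

Put $\xi=1/(10^4p^2)$, so that $p/m\le\xi/3$. Since $2\bar n\ge pm$ and $n\ge pm$, Proposition 3 gives
$$\bar L\ge\Big(1-\frac pm\Big)\bar V,\qquad \bar V\ge\Big(1-\frac1m\Big)^{2p-2}V\ge\Big(1-\frac{2p}m\Big)Z .$$
Consequently $|S(\theta)|\ge(1+2\xi)(1-2\xi/3)Z\ge(1+\xi)Z$. As $\xi\ge1/(25mn)$, this proves (b) in the last case. □
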